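\documentclass[a4paper,10pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Ks}{\mathcal K\operatorname{sign}}
\newcommand{\err}{\mathcal E}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\title{Formation control with binary information\\ can be arbitrarily slow under harmonic disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Jafarian and De Persis proved that passive agents on a tree reach an exact formation and reject harmonic disturbances when neighbors sense only the sign of their relative position error. In this paper we ask whether a rate of convergence can be added to their result. We consider identical linear agents with a known reference velocity and a common disturbance frequency. On every tree with at least three nodes, and for every damping, frequency and internal model gain, some solutions converge more slowly than any prescribed rate. More precisely, a positive function with Lipschitz logarithm is, up to constant factors, the error profile of a solution if and only if it is integrable. For two agents the position error is always bounded by a negative power of time. If moreover the damping is large relative to the frequency, it decays either exponentially or exactly like $t^{-3/2}$, the latter on a non-empty open set of initial conditions.
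\end{abstract}

\section{Introduction}
A group of mobile agents can keep a prescribed shape with very little sensing. It is enough that each agent knows on which side of the desired relative position each of its neighbors lies. Guarantees of this kind usually rest on an invariance principle, which gives no estimate of the time needed to reach a given accuracy. One would like to know whether the estimate is missing because of the method of proof or because of the control law.

\smallskip\noindent{\it Literature review.} For kinematic agents, binary protocols achieve consensus in finite time \cite{cortes,chen}. Double integrators with binary relative positions are treated in \cite{jd-acc,masubuchi}. The paper \cite{jd} deals with strictly passive agents and adds internal models for velocity tracking and disturbance rejection. Its Corollary~2 states that on a tree the position and velocity errors tend to zero despite harmonic disturbances. With unquantized measurements, internal model designs for formations can converge exponentially \cite{cheng}. We know of no upper or lower bound on the rate in the binary case.

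We use two ideas from other areas. Gelfreich and Turaev \cite{gt} showed that a slowly driven chaotic Hamiltonian system has orbits that gain energy by alternating between different motions of the frozen system. The growth can be exponential; see also \cite{pt,kz}. This form of Fermi acceleration is the mechanism behind our construction. Here the motions have to be found in a relay network, the gain has to exceed an arbitrary damping, and the drive is itself a state of the dissipative closed loop. The second idea is the adiabatic law for the amplitude of chattering in a single relay loop of relative degree two \cite{jba}. We carry it through the instants at which the forcing reaches the relay level, where the law breaks down.

\smallskip\noindent{\it Main contribution.} We study the closed loop of \cite[Corollary~2]{jd} for identical linear agents whose disturbances have a common frequency. The Lyapunov function of \cite{jd} shows that the squared velocity error is integrable. We prove that on every tree with at least three nodes this is the only restriction on the decay, in the following sense. For each positive integrable $\varphi$ with Lipschitz logarithm there is a solution whose position error and squared velocity error, averaged over one period, are comparable to $\varphi$ at all times (Proposition~\ref{p:main}). So one fixed network has solutions that converge more slowly than any prescribed rate, and solutions that leave the formation after keeping it arbitrarily well for an arbitrarily long time (Corollary~\ref{c:main}).

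Three agents are necessary for arbitrarily slow convergence. For two agents the position error is always $O(t^{-9/14})$. When the damping is large relative to the frequency, the worst-case exponent is exactly $3/2$, and it is attained on an open set of initial conditions (Proposition~\ref{p:two}).

Section~\ref{s:pre} presents the model and the problem. Section~\ref{s:three} treats three or more agents and Section~\ref{s:two} treats two. Section~\ref{s:end} concludes.

\smallskip\noindent{\it Notation.} The set $\Ks\zeta$ is $\{\sign\zeta\}$ if $\zeta\ne0$ and $[-1,1]$ if $\zeta=0$; for vectors it is defined componentwise. We put $\zeta_\pm=\max\{\pm\zeta,0\}$. The letters $c,C$ denote positive constants that may change from line to line, and $F\asymp H$ means $cH\le F\le CH$. Identities involving derivatives hold almost everywhere.

\section{Preliminaries}\label{s:pre}
\subsection{The multi-agent system}
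Consider $N\ge2$ agents on a line, connected by a tree with incidence matrix $B$. The reference velocity is known to all of them, and $\tilde z\in\R^{N-1}$ is the vector of relative position errors. The velocity error of agent $i$ obeys $\dot\xi_i=-a\xi_i+u_i+d_i$ with $a>0$. The disturbances are generated by
\[
\dot w^d_i=\Phi w^d_i,\quad d_i=\Gamma w^d_i,\qquad
\Phi=\begin{pmatrix}0&\omega\\-\omega&0\end{pmatrix},\quad\omega>0,\quad 0\ne\Gamma\in\R^{1\times2}.
\]
The controller of \cite{jd} is $u=-B\sign\tilde z-(I_N\otimes\Gamma)\theta$, $\dot\theta_i=\Phi\theta_i+\Gamma^T\xi_i$. With $\tilde\theta=\theta-w^d$, the Krasowskii solutions of the closed loop are the absolutely continuous solutions of
\begin{equation}\label{cl}
\begin{aligned}
\dot{\tilde z}&=B^T\xi,\\
\dot\xi&=-a\xi-Bw-(I_N\otimes\Gamma)\tilde\theta,\qquad w\in\Ks\tilde z,\\
\dot{\tilde\theta}&=(I_N\otimes\Phi)\tilde\theta+(I_N\otimes\Gamma^T)\xi .
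\end{aligned}
\end{equation}
For agents in $\R^p$ the coordinates decouple into $p$ systems of this form.

By \cite[Corollary~2]{jd}, every solution of \eqref{cl} satisfies
\[
\err(t):=\|\tilde z(t)\|_1+\|\xi(t)\|^2\to0 .
\]
The function $\|\tilde z\|_1+\frac12\|\xi\|^2+\frac12\|\tilde\theta\|^2$ has derivative $-a\|\xi\|^2$. Hence solutions are bounded and
\begin{equation}\label{L2}
\int_0^\infty\|\xi\|^2dt<\infty .
\end{equation}

We shall work with a second-order form of \eqref{cl}. Let $k=\Gamma\Gamma^T$, choose $x$ with $\dot x=\xi$ and $B^Tx=\tilde z$, and put $q_i=kx_i-\Gamma\tilde\theta_i$. Then $\dot q_i=-\Gamma\Phi\tilde\theta_i$ and
\begin{equation}\label{second}
\ddot x+a\dot x+kx=q-Bw,\qquad \ddot q+\omega^2q=\omega^2kx,\qquad w\in\Ks(B^Tx).
\end{equation}
Since $\Gamma$ and $\Gamma\Phi$ are linearly independent, every solution of \eqref{second} arises in this way. Replacing $t,x,a,k$ by $\omega t,\omega^2x,a/\omega,k/\omega^2$, we assume $\omega=1$ in all lemmas and proofs.

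\subsection{Problem statement}
Let $\langle F\rangle_t$ be the mean of $F$ over $[t,t+2\pi/\omega]$. We say that a solution \emph{has profile} $\varphi:[0,\infty)\to(0,\infty)$, with constant $M$, if for all $t\ge0$ each of the numbers
\[
\err(t),\qquad \langle\|\tilde z\|_1\rangle_t,\qquad \langle\|\xi\|^2\rangle_t
\]
lies between $\varphi(t)/M$ and $M\varphi(t)$. Our goal is to determine which profiles occur, and how fast $Z(t)=\sup_{\tau\ge t}\|\tilde z(\tau)\|_1$ must tend to zero.

\begin{remark}
Neither ingredient of the controller is slow by itself. If $w$ is replaced by $\tilde z$, the loop is linear, and La Salle's principle shows that it is asymptotically, hence exponentially, stable. If instead the disturbance and its internal model are removed, let $x$ be the zero-sum vector with $B^Tx=\tilde z$. Then $W=\|\tilde z\|_1+\frac12\|\xi\|^2+\frac a2x^T\xi+\frac{a^2}4\|x\|^2$ satisfies $\dot W\le-\frac a2\err$, and $W\asymp\err$ on bounded sets. The decay is again exponential.
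\end{remark}

\section{Analysis for three or more agents}\label{s:three}
We isolate two coupled oscillations of the network. The first is driven by the disturbance estimation error, and it alternately loses and gains energy. The second is essentially undriven and serves as a store. We show that the initial condition can prescribe when energy is moved into the store and when it is moved out.

\subsection{Reduction to two oscillators}
Let $N\ge3$, $\kappa=1/(N-1)\le\frac12$, $m_1=1/(1+\kappa)$ and $m_2=1-\kappa$. Consider
\begin{equation}\label{red}
\begin{aligned}
m_1(\ddot X+a\dot X+kX)&=f-w_1,&\qquad \ddot f+f&=km_1X,\\
m_2(\ddot y+a\dot y+ky)&=h-w_2-\kappa w_1,& \ddot h+h&=km_2y,
\end{aligned}
\end{equation}
where $w_1\in\Ks(X+\kappa y)$ and $w_2\in\Ks y$.

\begin{lemma}\label{l:red}
On every tree with $N\ge3$ nodes, a fixed linear map sends the solutions of \eqref{red} to solutions of \eqref{second} for which $x$ has zero sum, two components of $\tilde z$ equal $X+\kappa y$ and $y$ up to sign, and the others vanish.
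\end{lemma}
\begin{proof}
Take a centroid of the tree, that is, a node whose removal leaves components with at most $N/2$ nodes. Choose a leaf of the tree in each of the two largest components. Label these leaves $1$ and $2$, and make them the positive ends of their edges. Every subtree hanging off the path from $1$ to $2$ has at most $(N-2)/2$ nodes. Indeed, either it lies in one of the two chosen components and misses the chosen leaf, or it lies in a third component, in which case $N\ge4$ and it has at most $(N-1)/3$ nodes.

Let $\Pi(X,y)$ be the zero-sum vector with $x_3=\dots=x_N$, $x_1-x_3=X+\kappa y$ and $x_2-x_3=y$. Put $x=\Pi(X,y)$ and $q=\Pi(f/m_1,h/m_2)$. Then $\ddot q+q=kx$, and the first equation of \eqref{second} reads
\[
Bw=\Pi\Big(\frac{w_1}{m_1},\frac{w_2+\kappa w_1}{m_2}\Big)
=\Big(w_1,\,w_2,\,-\frac{w_1+w_2}{N-2},\dots,-\frac{w_1+w_2}{N-2}\Big)^T .
\]
On a tree this equation has a unique solution, whose value on an edge is, up to sign, the sum of the right-hand side over one side of the edge. The two chosen leaf edges get $w_1$ and $w_2$. Any other edge of the path gets $\pm((1-\vartheta)w_1-\vartheta w_2)$ with $0\le\vartheta\le1$. An edge off the path gets $\pm\vartheta(w_1+w_2)$ with $0\le\vartheta\le\frac12$. The last two kinds of values lie in $[-1,1]=\Ks0$.
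\end{proof}

The energy
\[
E=\tfrac{m_1}2\dot X^2+\tfrac{m_2}2\dot y^2+|X+\kappa y|+|y|-fX-hy
\]
satisfies
\begin{equation}\label{dE}
\dot E=-\dot fX-\dot hy-a(m_1\dot X^2+m_2\dot y^2)-k(m_1X\dot X+m_2y\dot y).
\end{equation}
For $|f|<1$ and $|h|\le\frac14$, its potential part is at least $(1-|f|)|X+\kappa y|+|y|/4$. So $E$ is comparable to $\err$ as long as, in addition, $|f|$ stays away from $1$.

We shall choose four parameters in this order: a small $\sigma$, an amplitude $A<1$ close to $1$, a small $\eta$, and a small $\varepsilon_0$. In this section $c$, $C$, $O(\cdot)$ and $\asymp$ involve constants that are independent of all four. The constants $C_A$ may depend on $\sigma$ and $A$. The symbol $o(1)$ denotes a quantity that tends to zero uniformly as $\eta\to0$ with $\sigma$ and $A$ fixed.

\subsection{Steering the exchange of energy}
A \emph{flight} is the motion between two consecutive zeros of $X+\kappa y$. We consider only zeros at which $y>0$, $\dot y>0$, and the crossing is transversal. Let $s=\pm1$ be the sign of $X+\kappa y$ just after such a zero, and put
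\[
Y=\frac y{\sigma E},\qquad r=\frac{\frac{m_2}2\dot y^2+(1-s\kappa)y}{\sigma E},\qquad \rho=r+2s\kappa Y,\qquad S=(t,\log E,f,\dot f,h,\dot h).
\]
Thus $\sigma r$ and $\sigma\rho$ are the shares of energy held by $y$ before and after $w_1$ switches. Let $\mathcal D$ be the region
\[
1\le Y\le4,\quad 10\le\rho\le60,\quad |f|\le\tfrac{1+A}2,\quad|\dot f|\le1,\quad |h|,|\dot h|\le\eta,\quad 0<E\le\eta^4 .
\]
In $\mathcal D$ we have $\frac{m_1}2\dot X^2=E(1+O(\sigma))$ and $\dot y^2=O(\sigma E)$. So for small $\sigma$ the velocity $\dot X$ has sign $s$, and $(s,Y,\rho,S)$ are coordinates for the time and the state at the zero.

Let $I_-=[1,2]$ and $I_+=[3,4]$. An \emph{arc over} $I\in\{I_-,I_+\}$ is a $C^1$ family of such points with a common $s$, parametrized by $Y\in I$, such that
\[
|dr/dY|\le\kappa,\qquad\|dS/dY\|_\infty\le\eta .
\]
On an arc, $\kappa\le|d\rho/dY|\le3\kappa$.

\begin{lemma}\label{l:arc}
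There is $\sigma\in(0,1/60)$, depending only on $N$, such that the following holds for every $A\in(0,1)$ and all sufficiently small $\eta$. Given an arc in $\mathcal D$ and $I'\in\{I_-,I_+\}$, there is a closed piece of the arc such that the end points $(Y',r',S')$ of the flights starting on it form an arc over $I'$. Moreover $r'=\rho+o(1)$.
\end{lemma}
\begin{proof}
Let $\mu=\sqrt E$ at the start of the flight. Measure time in units of $\mu$, and $X,y$ in units of $\mu^2$, while $f,\dot f,h,\dot h$ keep their meaning. For fixed $w_1,w_2$, the rescaled system is smooth in $\mu$ up to and including $\mu=0$. At $\mu=0$ the terms with $a$ and $k$ disappear and $f,\dot f,h,\dot h$ are constant. Call a flight \emph{frozen} if $\mu=h=0$.

{\it Frozen flights.} Put $g=1-sf\in(0,2)$. Then $m_1s\ddot X=-g$, $m_2\ddot y=-\sign y-s\kappa$, and
\begin{equation}\label{frozen}
\tfrac{m_1}2\dot X^2+gsX=1-\sigma\rho,\qquad\tfrac{m_2}2\dot y^2+|y|+s\kappa y=\sigma\rho .
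\end{equation}
Hence $y=O(\sigma)$ and $\dot y=O(\sqrt\sigma)$, whereas $|\dot X|\ge1$ whenever $|X|\le\kappa|y|$. The flight therefore ends transversally, on the returning branch of the parabola $X$. If $\sigma Y'$ is the final value of $y$, the duration is
\begin{equation}\label{T}
T=\frac{\sqrt{2m_1}}g\Big(\sqrt{1-\sigma\rho+\sigma gs\kappa Y}+\sqrt{1-\sigma\rho+\sigma gs\kappa Y'}\Big)=\frac{2\sqrt{2m_1}}g\big(1+O(\sigma)\big).
\end{equation}
The motion of $y$ has period $P=4\sqrt{2m_2\sigma\rho}/(1-\kappa^2)$. When $y=\sigma Y>0$ and $\dot y>0$, the fraction of a period elapsed since the last zero of $y$ is
\[
\psi(Y,\rho)=\frac{1-s\kappa}4\Big(1-\sqrt{1-(1+s\kappa)Y/\rho}\Big).
\]
On $[\frac12,5]\times[10,60]$ this function is smooth, $0<\psi<1$, and $\partial_Y\psi\ge c$. The phase of $y$ at the end of the flight is $\Theta=\psi(Y,\rho)+T/P$.

Fix $f$ at its value at one point of the given arc, and consider the frozen flights from the points $(Y,\rho(Y))$. Along the arc $\Theta$ is continuous and $\rho$ changes by at least $\kappa$. By \eqref{T}, $\Theta$ changes by at least $c/\sqrt\sigma-1>2$. So there are an integer $\ell$ and a piece of the arc on which $\Theta-\ell$ stays between $\psi(\frac12,\rho)$ and $\psi(5,\rho)$ and passes from one to the other. On this piece the flights end with $\dot y>0$, the value $Y'$ covers $[\frac12,5]$, and
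\[
\psi(Y',\rho)+\ell=\psi(Y,\rho)+T/P .
\]
Regard $T/P$ as a function of $(Y,Y',\rho)$. By the first expression in \eqref{T}, its derivatives in $Y$ and $Y'$ are $O(\sqrt\sigma)$, and its derivative in $\rho$ is at most $-c/\sqrt\sigma$. These bounds are uniform in $g$. Implicit differentiation along the arc gives $|dY'/dY|\ge c/\sqrt\sigma-C\ge5$ for small $\sigma$. This fixes $\sigma$. By \eqref{frozen}, $r'=\rho$.

{\it True flights.} For fixed $A$, consider the frozen flights with $Y,\rho,f,\dot f$ in the ranges defining $\mathcal D$ that end with $Y'\in[\frac12,5]$ and $\dot y>0$. They form a compact family. Each has finitely many switchings, all transversal, and the two relays never switch together. Near this family, the rescaled duration and end point are therefore smooth functions of $(Y,\rho,f,\dot f,h,\dot h,\mu)$, and the rescaled flight depends continuously on these data.

Along the arc, $f,\dot f,h,\dot h,\mu$ have slopes at most $\eta$, and $|h|,|\dot h|,\mu\le\eta$. So on the chosen piece the true $(Y',r')$, as a function of $Y$, is $o(1)$-close in $C^1$ to the frozen one. Thus $Y'$ covers $[1,4]$, $|dY'/dY|\ge4$, $|dr'/dY|\le4\kappa$, and $r'=\rho+o(1)$. Finally, $S'-S$ vanishes at $\mu=0$ by \eqref{dE}, so it is $\mu$ times a smooth function. Since $\mu\le\eta^2$ and $|d\mu/dY|\le\eta\mu$, we get $\|dS'/dY\|_\infty\le\eta+C_A\eta^2\le4\eta$. Restricting to $Y'\in I'$ and parametrizing by $Y'$ gives an arc.
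\end{proof}

Call the flights provided by Lemma~\ref{l:arc} \emph{regular}. After rescaling they are $o(1)$-close to frozen flights. Along a succession of regular flights, let $\rho(t)$ be the value of $\rho$ at the start of the current flight, and put $G=1-f^2$.

\begin{lemma}\label{l:bal}
For sufficiently small $\eta$, on every interval $[t',t'']$ of length at most $\pi$ covered by regular flights,
\[
\log\frac{E(t'')}{E(t')}=\frac23\int_{t'}^{t''}(1-\sigma\rho)\frac{\dot G}G\,dt+O(1).
\]
The bound on the error is independent of $A$.
\end{lemma}
\begin{proof}
On a frozen flight, $\frac d{dt}(m_1X\dot X)=2(1-\sigma\rho)-3gsX$. Also $X\dot X=O(\sigma)$ at both ends, and $T\asymp1/g$. With \eqref{frozen}, the means over the flight are
\begin{equation}\label{means}
\overline{sX}=\frac{2(1-\sigma\rho)}{3g}+O(\sigma),\qquad\overline{m_1\dot X^2}=\frac23+O(\sigma).
\end{equation}
By \eqref{dE}, $\dot E/E=-\dot fX/E+O(1)$ for small $\eta$. So the mean of $\dot E/E$ over a regular flight is $-\frac23(1-\sigma\rho)s\dot f/(1-sf)+O(1)$. On the other hand,
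\[
\frac{\dot G}G=-\frac{s\dot f}{1-sf}+\frac{s\dot f}{1+sf}.
\]
The flight lasts $\asymp\sqrt E/(1-sf)$, so it contributes $O(\sqrt E/G)$ to the error in the claimed formula. Two consecutive flights have opposite $s$ and together last $\asymp\sqrt E/G$. Each pair thus contributes at most a constant times its duration. An unpaired flight, and the incomplete flights at the two ends, contribute $o(1)$.
\end{proof}

\subsection{Realization of a prescribed profile}
\begin{proposition}\label{p:main}
Consider \eqref{cl} on any tree with $N\ge3$ nodes, with any $a,\omega>0$ and $\Gamma\ne0$. For every $L>0$ there are $\varepsilon_0,M>0$ with the following property. If $\varphi:[0,\infty)\to(0,\infty)$ is such that $\log\varphi$ is $L$-Lipschitz and $\int_0^\infty\varphi\le\varepsilon_0$, then some solution, whose initial state has norm at most $M$, has profile $\varphi$ with constant $M$.
\end{proposition}
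\begin{proof}
Let $\gamma_0$ be the arc over $I_-$ with $s=-1$, $r=20$ and $S=(0,\log\varphi(0),0,A,0,0)$. We construct arcs $\gamma_1,\gamma_2,\dots$ by Lemma~\ref{l:arc}, and check below that they stay in $\mathcal D$. All choices are made by inspecting the midpoint of the current arc. Any other point of that arc differs from the midpoint by at most $\frac34$ in $\rho$ and by at most $\eta$ in $S$.

{\it Tracking a target.} Let $\rho^*\in\{20,50\}$ and let $j$ be even. Along a solution passing through the arcs,
\[
\rho_{j+1}=\rho_j+2\kappa Y_{j+1}+o(1),\qquad\rho_{j+2}=\rho_j+2\kappa(Y_{j+1}-Y_{j+2})+o(1).
\]
Take $\gamma_{j+1},\gamma_{j+2}$ over $I_+,I_-$ respectively if $\rho<\rho^*$ at the midpoint of $\gamma_j$, and over $I_-,I_+$ otherwise. The step $\rho_{j+2}-\rho_j$ has size between $\kappa$ and $3+o(1)$, and it points towards $\rho^*$ if $|\rho_j-\rho^*|>\frac34$. Hence
\[
|\rho_{j+2}-\rho^*|\le\max\{4,\,|\rho_j-\rho^*|-\kappa\},\qquad0\le\rho_{j+1}-\rho_j\le5 .
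\]
It follows that $\rho\in[16,59]$ throughout. Also $|\rho-\rho^*|\le9$, except during a bounded number of flights after each change of target. These flights last $o(1)$ in total.

{\it Choice of the target.} For $l=0,1,\dots$, take the first even $j$ for which the midpoint of $\gamma_j$ has $t\ge l\pi$. If $E\le\varphi(t)$ there, use $\rho^*=50$, and change to $20$ at the first even index whose midpoint has $t\ge l\pi+\pi/2$. If $E>\varphi(t)$, use the two targets in the opposite order.

Put $G_0=1-A^2\sin^2t$ and $\Lambda=-\log(1-A^2)$. Suppose for the moment that
\begin{equation}\label{boot}
|\dot G/G-\dot G_0/G_0|\le1 ,
\end{equation}
so that Lemma~\ref{l:bal} holds with $G_0$ in place of $G$. The function $\log G_0$ decreases by $\Lambda$ on the first half of $[l\pi,(l+1)\pi]$ and increases by $\Lambda$ on the second half. With the order $50,20$, the increment of $\log E$ over this interval is therefore at least
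\[
\tfrac23\sigma(41-29)\Lambda-C=8\sigma\Lambda-C .
\]
With the opposite order it is at most $-8\sigma\Lambda+C$. Since $\sigma$ and $C$ do not depend on $A$, we can fix $A$ so that $8\sigma\Lambda-C\ge\pi L$.

Let $U=\log(E/\varphi)$, so that $U(0)=0$. On each interval $[l\pi,(l+1)\pi]$, the oscillation of $U$ is at most $K=2\Lambda+C+\pi L$. If $U(l\pi)\ge1$, then $U((l+1)\pi)\le U(l\pi)$. If $U(l\pi)\le-1$, the reverse inequality holds. Hence $|U(l\pi)|\le1+K$, and at all times
\begin{equation}\label{U}
|U|\le1+2K .
\end{equation}

{\it Induction.} Since $\log\varphi$ is $L$-Lipschitz, $\varphi(t)\le L\int_t^\infty\varphi\le L\varepsilon_0$. So $\gamma_0\subset\mathcal D$ for small $\varepsilon_0$. Assume that $\gamma_0,\dots,\gamma_j\subset\mathcal D$, and that \eqref{U} holds along the solutions through these arcs until they reach $\gamma_j$. One more regular flight changes $U$ by $o(1)$. Up to $\gamma_{j+1}$ we therefore have $E\le C_A\varphi\le C_AL\varepsilon_0$ and $\int(|X|+|y|)\,dt\le C_A\varepsilon_0$. Variation of constants in \eqref{red} gives
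\[
|f-A\sin t|+|\dot f-A\cos t|+|h|+|\dot h|\le C_A\varepsilon_0 .
\]
For $\varepsilon_0$ small, independently of $j$ and $\varphi$, this yields $\gamma_{j+1}\subset\mathcal D$ and \eqref{boot}. The preceding argument then proves \eqref{U} up to $\gamma_{j+1}$.

{\it Conclusion.} The points of $\gamma_0$ that lead through the chosen pieces to $\gamma_j$ form a decreasing sequence of non-empty compact sets. Take the solution from a point of their intersection. Its flights last at least $c\sqrt E$, so by \eqref{U} they cover $[0,\infty)$. By Lemma~\ref{l:red} it gives a solution of \eqref{cl} with $\varphi/C_A\le\err\le C_A\varphi$. By \eqref{means}, with $\sigma$ chosen small enough at the outset, the means of $|X|$ and $\dot X^2$ over each flight are at least $cE$. Since flights last $o(1)$, the lower bounds on $\langle\|\tilde z\|_1\rangle_t$ and $\langle\|\xi\|^2\rangle_t$ follow. The initial state is bounded independently of $\varphi$.
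\end{proof}

\begin{corollary}\label{c:main}
Fix any system \eqref{cl} with $N\ge3$.
\begin{enumerate}
\item[(i)] A positive function with Lipschitz logarithm is the profile of a solution if and only if it is integrable.
\item[(ii)] For every function $\alpha(t)\to0$ there is a solution with $Z(t)\ge\alpha(t)$ for all large $t$.
\item[(iii)] There are $c_0,M>0$ such that, for all $\varepsilon,\tau>0$, some solution with initial state of norm at most $M$ has $\err\le\varepsilon$ on $[0,\tau]$ and $Z(\tau)\ge c_0$.
\end{enumerate}
\end{corollary}
\begin{proof}
In (i), necessity follows from \eqref{L2}, and sufficiency from Proposition~\ref{p:main} applied to a small multiple of $\varphi$. For (ii), choose $\tau_l\uparrow\infty$ with $\alpha\le4^{-l}$ on $[\tau_{l-1},\infty)$, and apply (i) to $\varphi(t)=\sum_{l\ge1}2^{-l}e^{-|t-\tau_l|}$. On $[\tau_{l-1},\tau_l]$ we get $Z\ge2^{-l}/M$, which exceeds $4^{-l}$ for large $l$. For (iii), take $L=1$ and $\varphi(t)=\frac{\varepsilon_0}2e^{-|t-\tau'|}$ with $\tau'$ large.
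\end{proof}

\begin{remark}
For $N=3$ the solutions constructed above have only isolated, transversal switchings. They are Carath\'eodory solutions, so the phenomenon does not depend on the set-valued interpretation of the sign. For $N>3$ the remaining edges slide. We do not claim that these solutions fill a set of positive measure.
\end{remark}

\section{Analysis for two agents}\label{s:two}
Let $N=2$, $B=(1,-1)^T$, $X=\tilde z/2$, $v=\dot X$ and $f=(q_1-q_2)/2$. Then \eqref{second} gives
\[
\dot v+av+kX=f-w,\qquad\ddot f+f=kX,\qquad w\in\Ks X .
\]
In this section we put
\[
E=\tfrac12v^2+|X|-fX+\tfrac k2X^2,\qquad\delta=f^2+\dot f^2-1,\qquad G=1-f^2=\dot f^2-\delta,
\]
and $V=E+\delta/(2k)$. Thus $\delta$ measures by how much the amplitude of $f$ exceeds the relay level. We have
\begin{equation}\label{d2}
\dot E=-av^2-\dot fX,\qquad\dot\delta=2k\dot fX,\qquad\dot V=-av^2 .
\end{equation}
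Where $G>0$, we have $v^2\le2E$ and $|X|\le E/(1-|f|)\le2E/G$. By Gronwall's inequality, on an interval where $G>0$ the energy $E$ is either positive throughout or identically zero.

\subsection{Passage through the relay level}
We first need the adiabatic law of \cite{jba} with an error bound that is explicit as $G\to0$. Put
\[
R=v(v^2+3|X|-fX),\qquad Q=\frac{2a}3Xv-\frac{\dot f}{3G}R,\qquad\beta=1+(a+k)\sqrt G .
\]

\begin{lemma}\label{l:ad}
Suppose that $0<E\le DG^3$, $\delta\le G$ and $k|X|\le1$ on an interval, where $D>0$. Then, with $C$ depending only on $D$,
\[
\Big|\frac QE\Big|\le C\beta\frac{\sqrt E}{G^{3/2}},\qquad
\Big|\frac d{dt}\Big(\log\frac E{G^{2/3}}+\frac QE\Big)+\frac{2a}3\Big|\le C\beta^2\frac{\sqrt E}{G^2}.
\]
\end{lemma}
\begin{proof}
Let $b=av+kX$, $E^\circ=E-kX^2/2$ and $R_1=\dot fXv+b(3v^2+3|X|-fX)$. Differentiation gives
\[
\tfrac d{dt}(Xv)=\tfrac32v^2-E^\circ-bX,\qquad\dot R=4fE^\circ-3GX-R_1 .
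\]
With $\lambda=\frac23(\dot G/G-a)$, it follows that
\begin{equation}\label{id}
\dot E+\dot Q-\lambda E=-\frac{\lambda k}2X^2-\frac{2a}3bX-R\,\frac d{dt}\frac{\dot f}{3G}+\frac{\dot f}{3G}R_1 .
\end{equation}
The hypotheses give $\dot f^2\le2G$, $|\ddot f|\le2$ and $|X|\le2E/G\le C\sqrt{EG}$. Hence
\[
|b|\le C(a+k)\sqrt E,\quad|R|\le\frac{CE^{3/2}}G,\quad\Big|\frac d{dt}\frac{\dot f}G\Big|\le\frac CG,\quad|\lambda|+\frac{|\dot E|}E\le\frac{C\beta}{\sqrt G}.
\]
The bound on $Q$ follows, and each term on the right of \eqref{id} is at most $C\beta^2E^{3/2}/G^2$ in absolute value. It remains to use $\frac d{dt}(\log E+Q/E)=(\dot E+\dot Q)/E-Q\dot E/E^2$.
\end{proof}

\begin{lemma}\label{l:pass}
Let $f(t_0)=0$, and put $E_0=E(t_0)$, $\delta_0=\delta(t_0)$ and $J=E_0+(\delta_0)_+^{7/3}$. If $E_0+|\delta_0|$ is sufficiently small, depending on $a$ and $k$, then $f$ has a next zero $t_1$, close to $t_0+\pi$. With $E_1=E(t_1)$, the following hold on $[t_0,t_1]$:
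\begin{enumerate}
\item[(a)] $E_1\le C_0e^{-a}J$, \ $|\delta-\delta_0|\le C_1J$, \ $|X|\le CJ^{6/7}$ \ and \ $\int v^2dt\le CJ$;
\item[(b)] $\int v^2dt\ge c(E_0+E_1)$;
\item[(c)] if $\delta_0>0$ and $E_0\le2\delta_0^{7/3}$, then $\max|X|\ge c\delta_0^2$ and $\int v^2dt\ge c\delta_0^{7/3}$.
\end{enumerate}
The constant $C_0$ is absolute. The others depend only on $a$ and $k$.
\end{lemma}
\begin{proof}
By symmetry, let $\dot f(t_0)>0$. Here $o(1)$ refers to $E_0+|\delta_0|\to0$. Throughout the proof of (a), all constants are absolute. From \eqref{d2}, where $0\le f<1$,
\begin{equation}\label{mono}
\frac{e^{2at}E}{1-f}\ \text{ is nondecreasing if }\dot f\ge0,\qquad\frac E{1-f}\ \text{ is nonincreasing if }\dot f\le0 .
\end{equation}

{\it The limit case.} If $E_0=\delta_0=0$, the only solution on $[t_0,t_0+4]$ is $X=0$, $f=\sin(t-t_0)$. This follows from Gronwall's inequality, except at the time $\bar t=t_0+\pi/2$. Just after $\bar t$, the function $f$ decreases and \eqref{d2} gives $E(t)\le(1-f(t))\max_{[\bar t,t]}|X|$. So $E/(1-f)\to0$ as $t\downarrow\bar t$, and $E$ stays zero by \eqref{mono}.

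Solution sets of the inclusion depend upper semicontinuously on the initial state \cite{filippov}. Hence in general $X,v,\delta=o(1)$, and $f$ is $o(1)$-close to $\sin(t-t_0)$ in $C^2$. In particular $t_1=t_0+\pi+o(1)$, $f$ has a single maximum point $t_*=t_0+\pi/2+o(1)$ in $[t_0,t_1]$, and $|\dot f|\asymp|t-t_*|$ on this interval.

{\it The core.} Let $\bar\delta=o(1)$ be a positive upper bound for $\delta$ on $[t_0,t_1]$, and put $\bar J=E_0+\bar\delta^{7/3}$. Let $t'$ be the first time in $[t_0,t_*]$ at which $G\le\max\{E^{1/3},\bar\delta\}$, or $t'=t_*$ if there is none. Put $G_*=G(t')$. Then $\bar\delta\le G_*=o(1)$, and $E\le G^3$ on $[t_0,t']$. Define $t''\in[t_*,t_1]$ by $G(t'')=G_*$.

On the core $[t',t'']$ we have $\dot f^2\le2G_*$ and $|1-f|\le G_*$. In particular its length is at most $C\sqrt{G_*}$. The function $F=E+(f-1)X\ge v^2/2$ satisfies $F(t')\le2G_*^3$ and $\dot F=-av^2+(f-1)v\le G_*\sqrt{2F}$. Also $|X(t')|\le2G_*^2$. Therefore
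\begin{equation}\label{core}
|v|\le CG_*^{3/2},\qquad|X|\le CG_*^2,\qquad E\le CG_*^3\qquad\text{on }[t',t''].
\end{equation}

{\it The outer intervals.} On $[t_0,t']$ and $[t'',t_1]$ we have $G\ge G_*\ge\delta$. Hence $2G\ge\dot f^2$ and $G\ge c(G_*+(t-t_*)^2)$. By \eqref{mono} and \eqref{core}, both $E\le CG^3$ and $E\le Ce^{2a|t-t_*|}G_*^2G$ hold there. So Lemma~\ref{l:ad} applies wherever $E>0$, and its two bounds are at most
\[
C\beta e^{a|t-t_*|}\frac{G_*}{G_*+(t-t_*)^2}\qquad\text{and}\qquad C\beta^2e^{a|t-t_*|}\frac{G_*}{(G_*+(t-t_*)^2)^{3/2}} .
\]
The first fraction is at most $1$, and the second has integral at most $2$. On a neighborhood of $t_*$ whose size depends only on $a,k$, we have $\beta^2e^{a|t-t_*|}\le2$. Outside it both fractions are $o(1)$. So the first bound, and the integral of the second, are bounded by absolute constants. Consequently
\begin{equation}\label{outer}
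E\asymp E_0G^{2/3}e^{-2a(t-t_0)/3}\ \text{ on }[t_0,t'],\qquad E\asymp E_1G^{2/3}e^{2a(t_1-t)/3}\ \text{ on }[t'',t_1].
\end{equation}

{\it Proof of (a).} If $t'<t_*$, then $G_*=\bar\delta$ or $G_*^3=E(t')\le CE_0G_*^{2/3}$, so $G_*^{7/3}\le C\bar J$. If $t'=t_*$, the core is a point. In both cases $E(t'')\le C\bar JG_*^{2/3}$. Since $t_1-t''\ge3/2$, \eqref{outer} gives $E_1\le Ce^{-a}\bar J$. On the outer intervals it also gives $v^2\le C\bar J$ and
\[
|X|\le C\min\{\bar JG^{-1/3},G^2\}\le C\bar J^{6/7}.
\]
The integral of $G^{-1/3}$ over these intervals is bounded. Together with \eqref{core}, this yields $|X|\le C\bar J^{6/7}$ and $\int(|X|+v^2)\,dt\le C\bar J$ on all of $[t_0,t_1]$. By \eqref{d2}, $|\delta-\delta_0|\le Ck\bar J$. Now let $\bar\delta$ decrease to $\max\delta_+$. Then $\bar\delta\le(\delta_0)_++Ck\bar J$, so $\bar J\le CJ+o(1)\bar J$. Thus $\bar J\le CJ$, and (a) follows. From now on constants may depend on $a$ and $k$.

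{\it Proof of (b).} We have $\frac d{dt}(Xv+\frac a2X^2)\le\frac32v^2-E$. On $[t_0,t_0+1]$, $G\ge c$ and $E\asymp E_0$ by \eqref{outer}. Integration gives $\int v^2dt\ge cE_0-CE_0^{3/2}$. The interval $[t_1-1,t_1]$ is treated in the same way.

{\it Proof of (c).} By (a), $\delta=\delta_0(1+o(1))$ throughout. Take $\bar\delta=\max\delta$. Then $t'<t_*$ and $G_*\asymp\delta_0$. Since $f^2-1=\delta-\dot f^2$, the set where $f>1$ is an interval $(\tau',\tau'')$ inside the core, and $f-1\ge\delta_0/8$ on a subinterval of length at least $c\sqrt{\delta_0}$. By \eqref{core}, $\dot v\ge f-1-C\delta_0^{3/2}$ in the core. Hence $\max|X|\ge c\delta_0^2$ and $v(\tau'')-v(\tau')\ge c\delta_0^{3/2}$. The second inequality implies $E(\tau')+E(\tau'')\ge c\delta_0^3$.

Where $0\le f\le1$ we have $X_-\le E$. So \eqref{d2} gives $\dot E\le E$ on $[t',\tau']$ and $\dot E\ge-(2a+1)E$ on $[\tau'',t'']$. Therefore $E(t')+E(t'')\ge c\delta_0^3$. By \eqref{outer}, $E_0+E_1\ge c\delta_0^{7/3}$, and (b) completes the proof.
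\end{proof}

\subsection{The rate of convergence}
\begin{proposition}\label{p:two}
Consider \eqref{cl} with $N=2$. In the following asymptotic statements the constants may depend on the solution.
\begin{enumerate}
\item[(i)] Every solution satisfies $Z(t)=O(t^{-9/14})$ as $t\to\infty$.
\item[(ii)] There is an absolute constant $a_0$ such that, if $a\ge a_0\omega$, then for every solution either $Z$ decays at least exponentially or $Z(t)\asymp t^{-3/2}$ as $t\to\infty$. The second alternative holds for all solutions starting in a non-empty open set.
\end{enumerate}
\end{proposition}
\begin{proof}
We know that $X,v\to0$ and that $V$ converges, so $\delta$ has a limit $\delta_\infty$. If $\delta_\infty>0$, then $f$ exceeds $1$ by a fixed amount on arbitrarily late intervals of fixed length. There $\dot v\ge c$, which contradicts $v\to0$. If $\delta_\infty<0$, then $G\ge-\delta\ge c$ eventually, and $E$ decays exponentially by Lemma~\ref{l:ad}.

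Let $\delta_\infty=0$. Then Lemma~\ref{l:pass} applies between all sufficiently late consecutive zeros $t_l\sim l\pi$ of $f$. Write $E_l,\delta_l,V_l,J_l$ for the values at $t_l$, and note that $V_l\downarrow0$.

(i) We claim that $V_l-V_{l+1}\ge cV_l^{7/3}$. If $\delta_l\le E_l^{3/7}$, then $V_l\le CE_l^{3/7}$, and the claim follows from \eqref{d2} and Lemma~\ref{l:pass}(b). Otherwise $V_l\le C\delta_l$, and it follows from (c). Hence $V_l=O(l^{-3/4})$. Moreover $\delta_l\le2kV_l$, and $E_l\le C(V_l-V_{l+1})\le CV_l$ by (b). So $J_l=O(l^{-3/4})$, and (a) gives the exponent $\frac34\cdot\frac67=\frac9{14}$.

(ii) Choose $a_0$ with $C_0e^{-a_0}\le\frac14$, so that $E_{l+1}\le J_l/4$. Let $\varepsilon=1/(8C_1)$, let $\nu>0$ be small, and suppose that at some zero of $f$
\begin{equation}\label{trap}
E_l<\varepsilon\delta_l,\qquad V_l<\nu .
\end{equation}
Then $0<\delta_l<2k\nu$, Lemma~\ref{l:pass} applies, and $J_l\le2\varepsilon\delta_l$. By (a), $\delta_{l+1}\ge\frac34\delta_l$ and $E_{l+1}\le\frac12\varepsilon\delta_l$. So \eqref{trap} holds at all later zeros. The ratio $H_l=E_l\delta_l^{-7/3}$ satisfies
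\[
H_{l+1}\le\tfrac14\big(\tfrac43\big)^{7/3}(H_l+1)\le\tfrac12(H_l+1),
\]
so $H_l\le2$ eventually. From then on, (a) and (c) give
\[
V_l\asymp\delta_l,\qquad V_l-V_{l+1}\asymp V_l^{7/3},\qquad\max_{[t_l,t_{l+1}]}|X|\asymp\delta_l^2 .
\]
Thus $V_{l+1}^{-4/3}-V_l^{-4/3}\asymp1$. Hence $\delta_l\asymp l^{-3/4}$ and $Z(t)\asymp t^{-3/2}$.

If \eqref{trap} never holds, then $\delta_l\le E_l/\varepsilon$ for large $l$. So eventually $J_l\le2E_l$ and $E_{l+1}\le E_l/2$, and $Z$ decays exponentially by (a).

Finally, \eqref{trap} and $X\ne0$ define a non-empty relatively open subset of the hyperplane $f=0$ in the space of $(X,v,f,\dot f)$. The vector field is smooth near this subset and transversal to it. Flowing it backwards for a short time gives an open set, from which every solution reaches \eqref{trap}. Since $(X,v,f,\dot f)$ is a surjective linear function of $(\tilde z,\xi,\tilde\theta)$, the last assertion follows.
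\end{proof}

\section{Conclusion}\label{s:end}
For identical linear agents with a common disturbance frequency, no rate of convergence can be added to the harmonic disturbance rejection result of \cite{jd} on any tree with three or more nodes. Increasing the damping or the gain of the internal model does not help. Among profiles with Lipschitz logarithm, the integrability that follows from the Lyapunov function is the only restriction. Two agents always obey a power bound, whose best exponent is $3/2$ when the damping is large relative to the frequency.

We have not determined the best exponent for two lightly damped agents, or the behavior of typical solutions for three or more agents. The results concern the passivity-based controller. They do not cover the observer-based design of \cite[Section~5]{jd}, which uses a model of the agents.

\end{document}
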